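\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\swapnumbers
\newtheorem{proposition}{Proposition}
\newtheorem{example}[proposition]{Example}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}

\begin{document}

\begin{center}

{\bf Diagonals of symmetric reflected maxmin copulas: a short proof}\\[2mm]

Claude. Autonomous unpublished manuscript\\[8mm]

{\bf Abstract}

\end{center}

{\small \noindent
Reflected maxmin copulas come from shock models in which a common shock acts in opposite ways on two components. Ko\v{s}ir and Omladi\v{c} characterized the diagonal sections of the symmetric ones, with a proof that relies on the theory of maxmin copulas. We prove their theorem in full from the definitions alone. The generator can be truncated without changing the diagonal, and after truncation the copula is the average of two product distributions. The argument also shows that three of the conditions in the characterization follow from the others, and it represents each of these diagonals as the distribution function of the maximum of two independent random variables.
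}

\section{Introduction}

The diagonal section $\delta(t)=C(t,t)$ of a copula $C$ is the distribution function (d.f.) of the larger of two uniform random variables whose joint d.f.\ is $C$. If these variables are rescaled lifetimes, $\delta(t)$ is the probability that both components of a system have failed by time $t$. It is therefore useful to know which diagonals a given family of copulas can produce (see \cite{Nels} for background, and \cite{DuKoMeSe} for the case of semilinear copulas).

The family considered here descends from the shock model of Marshall and Olkin \cite{MaOl}. Omladi\v{c} and Ru\v{z}i\'{c} \cite{OmRu} studied the pair $X_1=\max\{Z_1,Z_3\}$, $X_2=\min\{Z_2,Z_3\}$ for independent shocks $Z_1,Z_2,Z_3$ and obtained the maxmin copulas. Ko\v{s}ir and Omladi\v{c} \cite{KoOm} reflected these in one variable and arrived at the reflected maxmin (RMM) copulas
\[
    C_{f,g}(u,v)=\max\{0,uv-f(u)g(v)\}.
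\]
Both classes have been extended to dependent shocks \cite{DuOmOrRu,KoKoMoOm}.

In \cite[Theorem 22]{KoOm} (we follow the numbering of the arXiv version) it is shown that a diagonal function $\delta$ belongs to a symmetric RMM copula exactly when $\delta(t)/t^2$ and $t+\sqrt{t^2-\delta(t)}$ are nondecreasing, and that $f(t)=g(t)=\sqrt{t^2-\delta(t)}$ then generates such a copula. The proof given there is the only one we know of. It obtains the two necessary conditions in separate propositions. For the converse it needs $C_{f,g}$ to be a copula. This is derived by converting $f$ and $g$ into maxmin generators, checking the maxmin axioms, appealing to the fact from \cite{OmRu} that such generators yield a copula, and reflecting back \cite[Lemma 2 and Theorem 3]{KoOm}.

We show that this whole passage through maxmin copulas can be dropped. A generator $g$ can be replaced by the generator $f(t)=\min\{t,g(t)\}$, which has the same diagonal. The maximum in the formula then disappears, and the diagonal factors as
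\[
    \delta(t)=\bigl(t+f(t)\bigr)\bigl(t-f(t)\bigr).
\]
Both factors are d.f.'s, and the copula is their symmetrized product. Both directions of the theorem are read off from this, with no auxiliary result quoted.

Several ingredients are known. The expression $\min\{t,g(t)\}$ occurs in a computation in \cite[Proposition 21]{KoOm}, and our identities \eqref{eq:dictionary} are those used in the proof of \cite[Theorem 22]{KoOm}. Copulas of the form $uv+\theta f(u)g(v)$, often named after Farlie or Sarmanov, are classical (cf.\ \cite{RoLaUbFl}). In particular, Amblard and Girard \cite[Theorem 1]{AmGi} show that $uv-f(u)f(v)$ is a copula when $f$ is $1$-Lipschitz and vanishes at $0$ and $1$. Blier-Wong \cite[Theorem 1]{BlWo} writes Sarmanov copulas as mixtures of product distributions, and our Formula \eqref{eq:mixture} is a mixture of that kind. What we add is the observation that truncation carries the entire diagonal problem into this elementary family.

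Section \ref{sec:rmm} contains the definitions and one lemma, and Section \ref{sec:diag} completes the proof of the theorem. The rest is not used in that proof: Section \ref{sec:stat} interprets the factorization statistically, and Section \ref{sec:general} verifies directly two facts behind the terminology.

\section{Reflected maxmin copulas and reduced generators}\label{sec:rmm}

A \emph{copula} is a function $C$ on $[0,1]^2$ with $C(t,0)=C(0,t)=0$ and $C(t,1)=C(1,t)=t$ for all $t$, such that every rectangle $R=[u_1,u_2]\times[v_1,v_2]\subseteq[0,1]^2$ has nonnegative volume
\[
    V_C(R)=C(u_2,v_2)-C(u_1,v_2)-C(u_2,v_1)+C(u_1,v_1).
\]
A \emph{diagonal function} is a function $\delta:[0,1]\to[0,1]$ such that
\begin{description}
  \item[(D1)] $\delta(0)=0$ and $\delta(1)=1$,
  \item[(D2)] $\delta(t)\leqslant t$ for all $t$,
  \item[(D3)] $\delta$ is nondecreasing,
  \item[(D4)] $|\delta(t)-\delta(s)|\leqslant2|t-s|$ for all $s,t$.
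\end{description}

\textbf{Definition.} A function $f:[0,1]\to[0,\infty)$ is a \emph{generator} if
\begin{description}
  \item[(G1)] $f(0)=f(1)=0$,
  \item[(G2)] $\widehat f(t)=t+f(t)$ is nondecreasing on $[0,1]$,
  \item[(G3)] $f^*(t)=f(t)/t$ is nonincreasing on $(0,1]$.
\end{description}
As in \cite{KoOm}, the \emph{RMM copulas} are the functions $C_{f,g}$ with $f$ and $g$ generators, and the \emph{symmetric RMM (SRMM) copulas} are the functions
\[
    C_f(u,v)=C_{f,f}(u,v)=\max\{0,uv-f(u)f(v)\}.
\]
Despite the name, we do not take for granted that they are copulas. We call a generator $f$ \emph{reduced} if $f(t)\leqslant t$ for all $t$.

\begin{lemma}\label{lem:reduced}
If $f$ is a reduced generator, then $C_f$ is a copula. Its diagonal section is $\delta(t)=t^2-f(t)^2$ and satisfies {\rm\textbf{(D1)}--\textbf{(D4)}}.
\end{lemma}

\begin{proof}
The functions $\alpha(t)=t+f(t)$ and $\beta(t)=t-f(t)$ equal $0$ at $t=0$ and $1$ at $t=1$. Both are nondecreasing: $\alpha$ by \textbf{(G2)}, and $\beta$ because for $t>0$ it is the product of the nonnegative nondecreasing functions $t$ and $1-f^*(t)$. Since $f(u)f(v)\leqslant uv$, we have
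\begin{equation}\label{eq:mixture}
    C_f(u,v)=uv-f(u)f(v)=\tfrac12\,\alpha(u)\beta(v)+\tfrac12\,\beta(u)\alpha(v).
\end{equation}
The middle expression gives the boundary conditions, the formula for $\delta$, and \textbf{(D1)}, \textbf{(D2)}. Each term on the right assigns to a rectangle half the product of an increment of $\alpha$ and an increment of $\beta$, which is nonnegative. Hence $C_f$ is a copula. Finally, $\delta=\alpha\beta$, so for $s\leqslant t$
\[
    0\leqslant\delta(t)-\delta(s)=\alpha(t)\bigl(\beta(t)-\beta(s)\bigr)+\beta(s)\bigl(\alpha(t)-\alpha(s)\bigr)\leqslant2(t-s),
\]
because $0\leqslant\alpha,\beta\leqslant1$ and $\alpha(t)+\beta(t)=2t$. This gives \textbf{(D3)} and \textbf{(D4)}.
\end{proof}

\section{Diagonals of SRMM copulas}\label{sec:diag}

Following \cite{KoOm}, let $\widehat{\mathcal D}$ be the set of diagonal functions $\delta$ for which
\begin{description}
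  \item[(D5)] $\delta^\#(t)=\delta(t)/t^2$ is nondecreasing on $(0,1]$,
  \item[(D6)] $\widehat\delta(t)=t+\sqrt{t^2-\delta(t)}$ is nondecreasing on $[0,1]$.
\end{description}
The square root is real, since \textbf{(D1)} and \textbf{(D5)} give $\delta(t)\leqslant t^2$.

\begin{theorem}[Ko\v{s}ir and Omladi\v{c}]\label{thm:main}
The diagonal sections of SRMM copulas are exactly the members of $\widehat{\mathcal D}$. For every $\delta\in\widehat{\mathcal D}$ the function $f(t)=\sqrt{t^2-\delta(t)}$ is a generator, and $C_f$ is a copula with diagonal section $\delta$.
\end{theorem}

\begin{proof}
Whenever nonnegative functions $\delta$ and $f$ satisfy $\delta(t)+f(t)^2=t^2$ on $[0,1]$, we have
\begin{equation}\label{eq:dictionary}
    \widehat\delta=\widehat f\qquad\mbox{and}\qquad\delta^\#=1-(f^*)^2.
\end{equation}
For such a pair, Conditions \textbf{(G1)}, \textbf{(G2)}, \textbf{(G3)} are therefore equivalent to \textbf{(D1)}, \textbf{(D6)}, \textbf{(D5)}, respectively.

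If $\delta\in\widehat{\mathcal D}$, it follows that $f(t)=\sqrt{t^2-\delta(t)}\leqslant t$ is a reduced generator. By Lemma \ref{lem:reduced}, $C_f$ is a copula with diagonal section $\delta$.

Conversely, let $\delta$ be the diagonal section of $C_g$ for a generator $g$, and put $f(t)=\min\{t,g(t)\}$. Then $f(0)=f(1)=0$, $\widehat f(t)=\min\{2t,\widehat g(t)\}$ and $f^*=\min\{1,g^*\}$, so $f$ is a reduced generator. Moreover,
\[
    \delta(t)=\max\{0,t^2-g(t)^2\}=t^2-f(t)^2.
\]
Thus $\delta$ satisfies \textbf{(D1)}--\textbf{(D4)} by Lemma \ref{lem:reduced}, and \textbf{(D5)}, \textbf{(D6)} by \eqref{eq:dictionary}.
\end{proof}

\begin{corollary}
A function $\delta:[0,1]\to[0,1]$ that satisfies {\rm\textbf{(D1)}}, {\rm\textbf{(D5)}} and {\rm\textbf{(D6)}} also satisfies {\rm\textbf{(D2)}--\textbf{(D4)}}.
\end{corollary}

\begin{proof}
These three conditions already make $\sqrt{t^2-\delta(t)}$ a reduced generator, so Lemma \ref{lem:reduced} applies.
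\end{proof}

\section{Statistical meaning of the factorization}\label{sec:stat}

The two factors of the diagonal give a description of $\widehat{\mathcal D}$ in terms of random variables.

\begin{corollary}\label{cor:stat}
A function $\delta$ on $[0,1]$ belongs to $\widehat{\mathcal D}$ if and only if it is the d.f.\ of $\max\{X,Y\}$ for independent random variables $X,Y$ with values in $[0,1]$ whose d.f.'s $\alpha,\beta$ satisfy
\[
    \alpha(t)+\beta(t)=2t\ \mbox{ on }[0,1],\qquad \beta(t)/t\ \mbox{ is nondecreasing on }(0,1].
\]
In this case the copula $C_f$ of Theorem \ref{thm:main} is the joint d.f.\ of the pair that equals $(X,Y)$ or $(Y,X)$ according to the toss of an independent fair coin.
\end{corollary}

\begin{proof}
Let $\delta\in\widehat{\mathcal D}$ and $f(t)=\sqrt{t^2-\delta(t)}$. The functions $\alpha,\beta$ in the proof of Lemma \ref{lem:reduced} are nondecreasing from $0$ to $1$ and have the continuous sum $2t$, so they are continuous d.f.'s. Also, $\beta(t)/t=1-f^*(t)$ is nondecreasing, and $\alpha\beta=\delta$ is the d.f.\ of the maximum.

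Conversely, given $\alpha$ and $\beta$, put $f(t)=t-\beta(t)$. Then $f(0)=f(1)=0$, $\widehat f=\alpha$, and $f^*(t)=1-\beta(t)/t$ is nonincreasing with values in $[0,1]$. So $f$ is a reduced generator, and $\alpha(t)\beta(t)=t^2-f(t)^2$ is the diagonal section of $C_f$. It lies in $\widehat{\mathcal D}$ by Theorem \ref{thm:main}. The last assertion is Formula \eqref{eq:mixture}.
\end{proof}

\begin{example}
Truncating a generator may change the copula off the diagonal.
\end{example}

\begin{proof}
We use the generators of \cite[Example 23]{KoOm}. If $g(0)=0$ and $g(t)=1-t$ for $t>0$, then $C_g(u,v)=\max\{0,u+v-1\}$. The truncation of $g$ is $f(t)=\min\{t,1-t\}$, for which the variables $X$ and $Y$ of Corollary \ref{cor:stat} are uniform on $[0,\frac12]$ and $[\frac12,1]$. Here $C_f(\frac14,\frac34)=\frac18$, whereas $C_g(\frac14,\frac34)=0$.
\end{proof}

\section{Two properties of general RMM copulas}\label{sec:general}

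The proof of Theorem \ref{thm:main} required the copula property only for $C_f$ with $f$ reduced. For completeness we verify it for all $C_{f,g}$, again without maxmin copulas. The statement is part of \cite[Theorem 3]{KoOm}, and the estimate of slopes below is a finite-difference form of the one for derivatives in \cite[Lemma 12]{KoOm}. For a generator $f$ and $0<s<t\leqslant1$ we have
\begin{equation}\label{eq:slope}
    -1\leqslant\frac{f(t)-f(s)}{t-s}\leqslant f^*(t).
\end{equation}
The first inequality is \textbf{(G2)}, and the second holds since $f(s)\geqslant sf^*(t)$ by \textbf{(G3)}.

\begin{proposition}
For any generators $f$ and $g$ the function $C=C_{f,g}$ is a copula.
\end{proposition}

\begin{proof}
The boundary conditions follow from \textbf{(G1)}. For $u,v>0$ we have $C(u,v)=uv\max\{0,1-f^*(u)g^*(v)\}$, so $C$ is nonnegative and nondecreasing in each variable. Let $R=[u_1,u_2]\times[v_1,v_2]$ with $u_1<u_2$ and $v_1<v_2$. If $C(u_1,v_2)=0$ or $C(u_2,v_1)=0$, this already gives $V_C(R)\geqslant0$.

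Otherwise $u_1,v_1>0$, and $C$ is positive at the three vertices other than $(u_1,v_1)$. It equals $uv-f(u)g(v)$ at these vertices and is at least that at the fourth. Hence
\[
    V_C(R)\geqslant(u_2-u_1)(v_2-v_1)(1-pq),
\]
where $p$ and $q$ are the difference quotients of $f$ over $[u_1,u_2]$ and of $g$ over $[v_1,v_2]$. If both are positive, \eqref{eq:slope} and $C(u_2,v_2)>0$ give $pq\leqslant f^*(u_2)g^*(v_2)<1$. If both are negative, \eqref{eq:slope} gives $pq\leqslant1$. In all other cases $pq\leqslant0$.
\end{proof}

Like the original proof, ours takes the SRMM copulas to be the functions $C_f$. One could instead mean all RMM copulas with $C(u,v)=C(v,u)$. The two classes coincide, so Theorem \ref{thm:main} holds under either reading. This would also follow from a remark on uniqueness of generators that is stated without proof at the end of \cite[Section 3]{KoOm}.

\begin{proposition}
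If an RMM copula $C=C_{f,g}$ satisfies $C(u,v)=C(v,u)$ for all $u,v$, then $C=C_h$ for some generator $h$.
\end{proposition}

\begin{proof}
If $f\equiv0$, take $h\equiv0$. Otherwise fix $v$ with $f(v)>0$ and put $\lambda=g(v)/f(v)$. Let $u\in(0,1]$. By \eqref{eq:slope}, $f^*$ is continuous on $(0,1]$. Since $f^*(v)>0=f^*(1)$, there is a $w$ with $f^*(w)$ positive and so small that $C(w,u)$ and $C(w,v)$ are positive. Symmetry then gives
\[
    f(w)g(u)=f(u)g(w)\qquad\mbox{and}\qquad f(w)g(v)=f(v)g(w),
\]
so $g(u)=\lambda f(u)$. Thus $g=\lambda f$, and $C=C_h$ for $h=\sqrt\lambda\,f$.

It remains to see that $h$ is a generator. If $k$ is a generator and $c\in[0,1]$, then so is $ck$, because $t+ck(t)=(1-c)t+c\,\widehat k(t)$. Apply this to $h=\sqrt\lambda\,f$ if $\lambda\leqslant1$, and to $h=g/\sqrt\lambda$ if $\lambda>1$.
\end{proof}

\end{document}
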